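# Missing the gamma-funnels: a short proof of Millar's theorem

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper gives a short proof of a theorem of Millar (1988) on the limits of random search. To state it, let $B$ be an infinite dimensional separable Banach space, and let $Y_1, Y_2, \ldots$ be i.i.d. random variables in $B$. Fix $\gamma>0$ and positive integers $\lambda_1<\lambda_2<\cdots$. Millar showed that the unit ball of $B$ contains infinitely many points $\theta_1,\theta_2,\ldots$ for which

$$\liminf_{n\to\infty}\; n^{\gamma}\,\inf_{j}\,\min_{i\le\lambda_n}|Y_i-\theta_j|\;\ge\;1\quad\text{a.s.} \tag{1.1}$$

Since the infimum over $j$ is inside the limit, the sample must stay away from all of these points at once.

The original proof, the only earlier one known to me, looks for places where the distribution of $Y_1$ has little mass. It uses a packing lemma to select nested balls whose masses fall below prescribed thresholds, and it estimates the position of their limit point. The whole construction is then repeated for each $j$, with thresholds summable in $j$.

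Here the points are given by one formula,

$$\theta_j=\tfrac12 e_j+\sum_{k\ge3}2^{-k}e_{U_k}, \tag{1.2}$$

where the $e_m$ are unit vectors at mutual distance at least 1, and the $U_k$ are independent, uniformly distributed indices. If everything except $U_k$ is held fixed, then *at most one* value of $U_k$ brings any of the $\theta_j$ closer than $2^{-k-1}$ to a given point. This observation, with the Borel–Cantelli lemma and Fubini's theorem, is the whole proof.

There are no nested balls and no estimate of the tail of the series, and a single series serves for every $j$. The distribution of the sample is never examined. As a result, the same proof covers dependent samples, and any rate tending to zero in place of $n^{-\gamma}$.

Section 2 gives the statistical meaning of the result and the sources of the method. Section 3 contains the theorem and its complete proof, and can be read by itself.

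## 2. Gamma funnels and some earlier work

Millar's $\gamma$-funnel at $\theta$, of width $c$, is the sequence of balls

$$V_n(c,\theta)=\{y\in B:|y-\theta|\le cn^{-\gamma}\},\qquad n\ge1.$$

It arises when a statistical criterion based on $n$ observations is minimized within a distance of order $n^{-\gamma}$ of an unknown parameter $\theta$. A Monte Carlo search evaluates the criterion only at $Y_1,\ldots,Y_{\lambda_n}$, and one would like some of these points to fall in $V_n(c,\theta)$.

Theorem 1 below, with $r_n=1/\log(n+1)$, provides one sequence $\{\theta_j\}$ at which this fails for all $c$ and $\gamma$. With probability one, for each $c,\gamma>0$, the search set is disjoint from $\bigcup_j V_n(c,\theta_j)$ for all large $n$. The law of the search is fixed before the $\theta_j$ are chosen. The theorem therefore does not rule out searches, such as bootstrap searches, whose law depends on the true parameter through the data.

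The use of a random series to avoid a small set is not new. It belongs to the theory of Haar null, or shy, sets (Christensen, 1972; Hunt, Sauer and Yorke, 1992), where infinite convolutions show that a countable union of such sets is again one. The closest argument I know is in Fishman, Simmons and Urbański (2014, Theorems 3.1 and 4.1). They sum independent terms built from separated vectors to show that badly approximable points are prevalent. Steps 1 and 2 below are an instance of that method. What is added here is its application to Millar's theorem, with the translates $\frac12e_j$ arranged so that one count handles all $j$ together.

Several other results have a similar flavor. Behrends and Kadets (2001) study coverings of Banach spaces by small balls whose radii tend to zero. Stinchcombe (n.d.) shows, for a class of nonparametric regression schemes, that only a shy set of targets can be approximated at a given rate. Matt, Riegler and Voigtlaender (2026) construct probabilities that give very little mass to every small ball. None of the results mentioned in this section is used below.

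## 3. Avoiding a random sample

Let $B$ be an infinite dimensional separable Banach space. Let $Y_1,Y_2,\ldots$ be $B$-valued random variables on a common probability space, with any joint distribution. Let $\lambda_n$ be positive integers, and let $r_n$ be positive numbers with $r_n\to0$.

**Theorem 1.** *There are non-random points $\theta_1,\theta_2,\ldots$ in the unit ball of $B$, at mutual distance at least $1/2$, such that with probability one, for all sufficiently large $n$,*

$$|Y_i-\theta_j|\ge r_n\quad\text{for all } i\le\lambda_n \text{ and all } j\ge1. \tag{3.1}$$

The choice $r_n=n^{-\gamma}$ gives Millar's theorem (1.1). The choice $r_n=n^{-\gamma/2}$ shows that the lower limit in (1.1) can be made $+\infty$.

**Proof.** The only geometric fact required is the following classical one, due to F. Riesz. Its proof is recalled after that of the theorem.

**Lemma 3.1.** *There are unit vectors $e_1,e_2,\ldots$ in $B$ with $|e_m-e_l|\ge1$ whenever $m\ne l$.*

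*Step 1: a random choice of the points.*

For each $k\ge3$, only finitely many $n$ satisfy $r_n>2^{-k-2}$. Choose a positive integer $N_k$ with $N_k\ge\lambda_n$ for all these $n$. Passing to a product space, take $U_3,U_4,\ldots$ independent of each other and of the sequence $\{Y_i\}$, with $U_k$ uniform on $\{1,\ldots,2^kN_k\}$. Put

$$Z=\sum_{k\ge3}2^{-k}e_{U_k},\qquad \theta_j=\tfrac12e_j+Z.$$

The series converges absolutely and $|Z|\le1/4$. Hence the $\theta_j$ lie in the unit ball, at mutual distance at least $1/2$.

*Step 2: the chance of a close approach.*

Fix $k\ge3$ and $i\ge1$. The points

$$\tfrac12e_j+2^{-k}e_m,\qquad j,m\ge1, \tag{3.2}$$

are at least $2^{-k}$ apart for distinct pairs $(j,m)$. For pairs with the same $j$ this is Lemma 3.1. For pairs with different $j$ the distance is at least $\frac12-2\cdot2^{-k}\ge2^{-k}$.

Hold $Y_i$ and all $U_l$ with $l\ne k$ fixed. This fixes $W=Y_i-\sum_{l\ne k}2^{-l}e_{U_l}$, and

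$$Y_i-\theta_j=W-\bigl(\tfrac12e_j+2^{-k}e_{U_k}\bigr).$$

The open ball of radius $2^{-k-1}$ about $W$ contains at most one of the points (3.2). So at most one of the $2^kN_k$ equally likely values of $U_k$ makes $|Y_i-\theta_j|<2^{-k-1}$ for some $j$. Therefore

$$P\{|Y_i-\theta_j|<2^{-k-1}\text{ for some }j\}\le\frac1{2^kN_k}. \tag{3.3}$$

*Step 3: conclusion.*

The bounds (3.3) have a finite sum over $k\ge3$ and $i\le N_k$. By the Borel–Cantelli lemma, with probability one, for all large $k$,

$$|Y_i-\theta_j|\ge2^{-k-1}\quad\text{for all } i\le N_k\text{ and all } j. \tag{3.4}$$

For large $n$, define $k=k(n)\ge3$ by $2^{-k-2}<r_n\le2^{-k-1}$. Then $\lambda_n\le N_k$, and $k(n)\to\infty$. So (3.4) gives (3.1) for all large $n$, with probability one.

Finally, $Z$ is independent of $\{Y_i\}$. By Fubini's theorem, the last assertion remains true when $Z$ is replaced by almost any one of its values $z$. Fix such a $z$ and take $\theta_j=\frac12e_j+z$. ∎

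**Proof of Lemma 3.1.** Given $e_1,\ldots,e_{m-1}$, let $F$ be their span, with $F=\{0\}$ if $m=1$. Pick $x\notin F$. Since $F$ is finite dimensional, it contains a point $f$ nearest to $x$. Put $d=|x-f|>0$ and $e_m=(x-f)/d$. For $l<m$ we have $f+de_l\in F$, and so

$$|e_m-e_l|=|x-(f+de_l)|/d\ge1.\qquad∎$$

**Remarks 3.1.** (a) Separability serves only to make the events measurable. The theorem holds in any infinite dimensional Banach space, provided $|Y_i-x|$ is a random variable for each $i$ and each $x\in B$. Indeed, the $\theta_j$ lie in the closed span $B_0$ of the $e_m$, which is separable. The map $(\omega,x)\mapsto|Y_i(\omega)-x|$ is measurable in $\omega$ and continuous in $x\in B_0$, hence jointly measurable, and this is all that Steps 2 and 3 need. This covers the ball $\sigma$-field of Millar's Remark 3.1(a). The slower rates of his Remark 3.1(c) are already included in Theorem 1.

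(b) Infinite dimensionality is used only in Lemma 3.1. Millar assumes it in his introduction without repeating it in the statement of his theorem, and his Remark 3.1(b) shows that it cannot be dropped.

(c) The law of $Z$ is built from $\{e_m\}$, $\{\lambda_n\}$ and $\{r_n\}$ alone. Thus one prior distribution works against every search that is independent of $Z$: for each law of $\{Y_i\}$, almost every value of $Z$ yields points satisfying Theorem 1. Only the exceptional null set depends on the search.

## References

Behrends, E. and Kadets, V.M. (2001). Metric spaces with the small ball property. *Studia Math.* **148**, 275–287.

Christensen, J.P.R. (1972). On sets of Haar measure zero in abelian Polish groups. *Israel J. Math.* **13**, 255–260.

Fishman, L., Simmons, D.S. and Urbański, M. (2014). Diophantine approximation in Banach spaces. *J. Théor. Nombres Bordeaux* **26**. arXiv:1302.2275.

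Hunt, B.R., Sauer, T. and Yorke, J.A. (1992). Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. Amer. Math. Soc.* **27**, 217–238.

Matt, H., Riegler, E. and Voigtlaender, F. (2026). Maximally spread out measures and implications for phase transitions in approximation theory. arXiv:2608.30549.

Millar, P.W. (1988). Gamma-funnels in the domain of a probability, with statistical implications. Tech. Report No. 177, Statistics Dept., Univ. of Calif., Berkeley.

Stinchcombe, M.B. (n.d.). Some genericity analyses in nonparametric statistics. Manuscript, Univ. of Texas, Austin.
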